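# Between the Instanton and the Committor: Doob's Lagrangian as the Quasipotential of a Flooded Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

Doob's Lagrangian samples rare transitions by minimizing the cost of a control that drives a diffusion to its target within a transit time $T$. For large $T$, its optimum has recently been compared with both the Freidlin–Wentzell (FW) instanton and the stationary committor. We find how far each comparison extends by computing the optimal cost to leading order in the noise $\epsilon$. We treat smooth elliptic diffusions on a torus, including all smooth gradient systems, however degenerate, and irreversible systems with finitely many FW classes away from any absorbing boundary. If $T\to\infty$ and $\epsilon\log T\to\theta$, then $\epsilon$ times the optimal action converges to a *flooded quasipotential*. Each well of the stationary landscape is filled to depth $\theta$, or until it spills, and the FW action is charged only on dry land. The instanton is the case $\theta=0$ and the committor is the case $\theta=\infty$. We also construct planar potentials in which the instanton and the committor select the same channel, while the optimal control selects any prescribed number of other channels at intermediate transit times.

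## 1 Introduction

A molecular transition often passes through intermediate wells, and the route it takes depends on how long it can wait in them. Doob's Lagrangian (DL) makes the available time explicit (Du et al., 2024). Among controls that bring the system to a target $B$ in time $T$, it selects the one closest to the reference dynamics in relative entropy.

Anonymous (2026) proposed two guides to this optimum. The first identifies the action, minimized over $T$, with the FW quasipotential. The second initializes the control from the stationary committor, which is argued to be close to optimal when one channel dominates. The two guides take limits in opposite orders: the quasipotential sends $\epsilon\to0$ before $T\to\infty$, and the committor does the reverse. Between them lie the times $T\approx e^{\theta/\epsilon}$ on which metastable systems actually react.

We solve the problem at leading order throughout this range. Since we compute the exact optimum, the result is a lower bound for every parameterization and every initialization.

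**Contributions.** The following results hold for smooth elliptic diffusions on a torus under Assumption 3.1, which is automatic for smooth gradient systems.

- **A sharp bound at every exponential scale.** The optimal action for reaching $B$ by time $T$ is governed by the flooded quasipotential $V_\theta$, for all $\theta\in[0,\infty]$ (Theorem 3.1). Under a non-resonance condition, $V_\theta$ also gives the full large deviation principle for $X_T$ (Theorem 3.2).
- **The range of the FW–Doob equivalence.** For a process started at the bottom of a well, without absorption, the equivalence holds along $T\to\infty$ if and only if $T$ is subexponential in $1/\epsilon$ (Corollary 3.1).
- **A limit on initialization.** The instanton and the committor can agree on a channel that, at a prescribed transit time, costs an arbitrarily large multiple of the optimal action (Theorem 4.1).

## 2 Related Work

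**Controlled diffusions and committors.** Du et al. (2024) introduced DL, and Mamede & Coghi (2026) study small-noise Doob processes at a fixed time. Lu et al. (2017) analyze Gaussian approximations at $T=1/\epsilon$, which is within the regime $\theta=0$. Singh & Limmer (2024) and Du et al. (2026) relate the committor to optimal control.

**Exponential time scales.** Under a finiteness condition on the limit sets, the hierarchy of cycles gives the *typical* position of the process at time $e^{\theta/\epsilon}$, and a graph calculus gives exit probabilities when there is no deadline (Freidlin & Wentzell, 2012, Ch. 6). For finite Markov chains, cycle decompositions also give estimates on exit times and exit paths (Catoni & Cerf, 1997; Catoni, 1999). Di Gesù et al. (2017) obtain sharp exit laws for Morse potentials. Dupuis & Wu (2020) and Kim & Seo (2026) study large deviations of the empirical measure.

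When there are finitely many classes, one expects that individual values of $V_\theta$ could also be extracted from the graph calculus. To our knowledge, the path formula (5), and its validity for every $\theta$ and for arbitrary smooth potentials, are new. Our proof uses no reduction to a finite chain.

**Flooding and proof techniques.** For Markov chains, cycles can be described through sublevel sets of the stationary energy (Trouvé, 1996), and our lakes are the continuous counterpart. Filling wells to a given depth is the $h$-minima transform of image analysis (Vincent, 1993), and flooding is also a simulation technique (Grubmüller, 1995). Lemma 3.1 uses Moser's logarithmic test function, and Lemma 3.2 adapts the path argument of Holley et al. (1989). Lemma 3.3 follows Milnor's (1965) proof of Sard's theorem. Related statements appear in weak KAM theory (Fathi et al., 2009).

## 3 Theory

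We define the flooded quasipotential, identify it with the optimal Doob action, and then examine its two endpoints. The proofs are in Appendix A.

### 3.1 Background and notation

**Stochastic system.** On a flat $d$-dimensional torus $\Omega$, let

$$dX_t=b(X_t)\,dt+\sqrt{2\epsilon}\,\sigma(X_t)\,dW_t, \tag{1}$$

where $b,\sigma$ are $C^\infty$ and $a=\sigma\sigma^\top$ is positive definite. The generator is $\mathcal L=\langle b,\nabla\rangle+\epsilon\,\mathrm{tr}(a\nabla^2)$, and the invariant probability density is $\rho=\rho^\epsilon$. An *orbit* is a solution of $\dot x=b(x)$.

The sets $A$ and $B$ are disjoint closures of open sets with smooth boundary. We assume that $B\ne\emptyset$ and that $D=\Omega\setminus A$ is connected. Trajectories that hit $A$ are discarded, as in the definition of the committor. We allow $A=\emptyset$, in which case nothing is discarded. The hitting time of a set $G$ is $\tau_G$.

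**Freidlin–Wentzell action.** For an $H^1$ path $\phi$ of any finite duration, put

$$S(\phi)=\int\ell(\phi_t,\dot\phi_t)\,dt,\qquad \ell(x,\xi)=\tfrac14\big\langle \xi-b(x),\,a(x)^{-1}(\xi-b(x))\big\rangle. \tag{2}$$

The quasipotential $V(x,y)$ is the infimum of $S$ over paths in $\bar D$ from $x$ to $y$. For a set $G$ we write $V(x,G)=\inf_{y\in G}V(x,y)$.

**The optimal Doob action.** Adding the drift $2\epsilon a v_t$ to (1) gives a path law $\mathbb Q^v$. By Girsanov's theorem, its Doob action is

$$\mathbb E_{\mathbb Q^v}\int\epsilon\langle v_t,av_t\rangle\,dt=D_{\rm KL}(\mathbb Q^v\|\mathbb P_x). \tag{3}$$

Among laws supported on an event, relative entropy is minimized by conditioning on that event. The least action needed to reach $B$ by time $T$ is therefore

$$S^*_T(x)=-\log h_T(x),\qquad h_T(x)=\mathbb P_x(\tau_B<\tau_A,\ \tau_B\le T). \tag{4}$$

It is attained by the Doob transform, whose law we denote by $\mathbb Q^*_T$. The function $\tilde q=h_\infty$ is the committor, and $\tilde{\mathbb Q}=\mathbb Q^*_\infty$ is the law generated by the control $\nabla\log\tilde q$.

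We say that $T=T_\epsilon\in(0,\infty]$ has *exponent* $\theta\in[0,\infty]$ if $T\to\infty$ and $\epsilon\log T\to\theta$ as $\epsilon\to0$.

**Assumption 3.1.**

*(a) The functions $-\epsilon\log\rho^\epsilon$ converge uniformly to a function $U$.*

*(b) There are at most countably many sets $K_i\subset\bar D$, with $V=0$ on $K_i\times K_i$, such that every $\omega$-limit set contained in $\bar D$ meets $\{b=0\}\cup\bigcup_iK_i$.*

This assumption is in force throughout. It holds in two standard settings.

- *Gradient systems.* Let $a=I$ and let $b$ be minus the gradient of any smooth potential. Then $U$ is that potential up to a constant, and all $\omega$-limit points are zeros of $b$. Infinitely many wells and arbitrary critical sets are allowed.
- *Finitely many classes.* Suppose that the $\omega$-limit sets lie in finitely many classes of points mutually accessible at zero quasipotential in $\Omega$, and that none of these classes meets $\partial A$. Then (a) follows from Freidlin & Wentzell (2012, Ch. 6, Theorem 4.3) and Harnack's inequality. Part (b) holds because paths of vanishing action between points of a class eventually avoid $\partial A$. Otherwise a point of $\partial A$ would belong to the class.

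### 3.2 The flooded quasipotential

**Definition 3.1.** A *$\theta$-lake* of level $\lambda$ is a connected component $\Lambda$ of $\{U<\lambda\}$ such that

$$\Lambda\cap A=\emptyset,\qquad \lambda-\inf_\Lambda U\le\theta .$$

A point is *dry* if it lies in no $\theta$-lake. The *depth* $\Delta_\theta(y)$ is the supremum of $\lambda-U(y)$ over the $\theta$-lakes containing $y$, and is zero if $y$ is dry. The *flooded quasipotential* is

$$V_\theta(x,y)=\inf_\phi\int \mathbf 1\{\phi_t\text{ is dry}\}\;\ell(\phi_t,\dot\phi_t)\,dt, \tag{5}$$

where $\phi$ ranges over $H^1$ paths in $\bar D$ from $x$ to $y$.

There are no $0$-lakes, so $V_0=V$. The function $V_\theta$ is nonincreasing in $\theta$, satisfies the triangle inequality, and is Lipschitz in $(x,y)$. In a one-dimensional double well without absorption, flooding reduces a barrier of height $H$ to $(H-\theta)_+$, as the Arrhenius law predicts. In general, a lake stops rising when it can drain into $A$ or into a well that is too deep, and the optimal path may detour to use lakes.

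### 3.3 From Doob's Lagrangian to the flooded quasipotential

We replace the deadline by a discount rate $\kappa=\kappa_\epsilon\ge0$ with

$$\epsilon\kappa\to0,\qquad -\epsilon\log\kappa\to\theta. \tag{6}$$

The first lemma shows that the cost $V_\theta$ can be achieved.

**Lemma 3.1 (Lakes are free).** *Let $w^\epsilon(x)=-\epsilon\log\mathbb E_x[e^{-\kappa\tau_B};\tau_B<\tau_A]$. Every sequence $\epsilon\to0$ has a subsequence along which $w^\epsilon$ converges locally uniformly on $D$. Each limit is constant on every $\theta$-lake and is at most $V_\theta(\cdot,B)$.*

For the converse, a union bound over time would lose a factor $e^{\theta/\epsilon}$. The next lemma removes this loss, because the process spends only subexponential time on dry land.

**Lemma 3.2 (Occupation time).** *Let $y\in\bar D$ have finite depth, and let $\delta>0$. There is a neighborhood $N$ of $y$ such that, for small $\epsilon$,*

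$$\sup_x\ \mathbb E_x\int_0^{\tau_A}e^{-\kappa t}\,\mathbf 1_N(X_t)\,dt\le e^{(\Delta_\theta(y)+\delta)/\epsilon}.$$

A Sard property then takes the place of the usual finiteness condition. It lets us cut the transition into finitely many dry crossings.

**Lemma 3.3 (Sard property).** *Let $f:\bar D\to\mathbb R$ satisfy $f(x)-f(y)\le V(x,y)$ for all $x,y$. The set $Z_f$ of values $c$ for which $\{f=c\}$ contains a forward orbit is compact and Lebesgue-null.*

**Lemma 3.4 (Dry land is paid in full).** *For every nonempty closed set $G\subset D$ and every $x\in D$,*

$$\limsup_{\epsilon\to0}\ \epsilon\log\mathbb E_x[e^{-\kappa\tau_G};\tau_G<\tau_A]\le-V_\theta(x,G).$$

> **Theorem 3.1 (Optimal Doob action).** Under Assumption 3.1, if $T$ has exponent $\theta\in[0,\infty]$, then
> $$\lim_{\epsilon\to0}\ \epsilon\,S^*_T(x)=V_\theta(x,B) \tag{7}$$
> locally uniformly in $x\in D$.

No value of $\theta$ is excluded, even if it equals the depth of a well.

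### 3.4 Conditioning at the terminal time

DL is also posed with the constraint $X_T\in B$. The target must then retain the process until time $T$. Call a point $m$ *$\theta$-stable* if it is the unique global minimizer of $U$, or if, for some $\theta'>\theta$, it is the unique minimizer of $U$ on its component of $\{U<U(m)+\theta'\}$.

> **Theorem 3.2 (Terminal constraint).** Suppose that Assumption 3.1 holds with $A=\emptyset$, and that $T<\infty$ has exponent $\theta$.
>
> (i) Let $B$ be a closed ball centered at a $\theta$-stable point $m$, and suppose that every orbit from $B$ converges to $m$. Then $-\epsilon\log\mathbb P_x(X_T\in B)\to V_\theta(x,B)$.
>
> (ii) Let $0<\theta<\infty$. Suppose that, for some $\theta_-\in(0,\theta)$, every point $m$ that minimizes $U$ on its component of $\{U<U(m)+\theta_-\}$ is $\theta$-stable. Then the set $\mathcal M$ of $\theta$-stable points is finite, and under $\mathbb P_x$ the variable $X_T$ satisfies a large deviation principle with speed $1/\epsilon$ and rate function
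> $$I(y)=\theta-\Delta_\theta(y)+\min_{m\in\mathcal M}\big[V_\theta(x,m)+V_\theta(m,y)\big]. \tag{8}$$

If $U$ has finitely many local minima, at distinct heights, the condition in (ii) excludes only the finitely many well depths. In (8), the process travels to a well where it can wait, and then travels to $y$. The term $\theta-\Delta_\theta(y)$ is the cost of being there at the right moment.

### 3.5 The instanton and the committor as endpoints

> **Corollary 3.1 (Range of the FW–Doob equivalence).** Let $A=\emptyset$, let $x\notin B$ be a strict local minimum of $U$, and let $T\to\infty$. Then
> $$\epsilon S_T^*(x)\to V(x,B)\quad\Longleftrightarrow\quad\epsilon\log T\to0 .$$
> The same holds for the constraint $X_T\in B$ if $U$ has a unique global minimizer and $B$ is a ball centered there and contained in its basin of attraction.

Theorem 3.1 of Anonymous (2026) identifies the optimal action with $-\log h$ and takes an unrestricted infimum over $T$ before letting $\epsilon\to0$. For the exact action, in the setting of Corollary 3.1, that limit is zero, as ergodicity already shows. The corollary gives the precise repair: the infimum may run up to any diverging subexponential time, and no further. The zero-noise functional used in that paper's molecular experiments is a multiple of (2). Its infimum does give $V$, but it cannot detect flooding.

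At the other endpoint, $\mathbb Q_T^*$ is $\tilde{\mathbb Q}$ conditioned on $\{\tau_B\le T\}$. Hence $D_{\rm KL}(\mathbb Q^*_T\|\tilde{\mathbb Q})=\log(\tilde q/h_T)$, and Theorem 3.1 gives the following.

> **Corollary 3.2 (Error of the committor control).** For $x\in D$ and $T$ of exponent $\theta$,
> $$-\epsilon\log\tilde q(x)\to V_\infty(x,B),\qquad \epsilon\,D_{\rm KL}(\mathbb Q^*_T\|\tilde{\mathbb Q})\to V_\theta(x,B)-V_\infty(x,B). \tag{9}$$

## 4 Limits on initializing the Doob's Lagrangian algorithm

One might hope that a channel selected at both $\theta=0$ and $\theta=\infty$ is optimal in between. To see why this fails, consider a channel that leaves the absorbing state over a barrier $H_j$ and then descends through $n_j$ traps of depth $g_j$. Its flooded cost is

$$c_j(\theta)=H_j+n_j\,(g_j-\theta)_+ . \tag{10}$$

The instanton charges for every trap, and the committor charges for none. At an intermediate time, many shallow traps are free while one deep trap is still expensive.

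Given disjoint arcs $G_0,\dots,G_k\subset\partial B$, we say that a path *uses channel $j$* if it first meets $B$ in $G_j$.

> **Theorem 4.1 (Channels missed by both initializations).** Let $k\ge1$ and $R>1$. There exist a smooth gradient system on a two-dimensional torus, a disc $A$ around a nondegenerate minimum, a target $B$, a starting point $x$, and arcs $G_0,\dots,G_k$ with the following properties.
>
> (i) Every path in $\bar D$ from $x$ to $B$ with action at most $V(x,B)+1$ uses channel $0$. The committor law $\tilde{\mathbb Q}$ uses channel $0$ with probability tending to one.
>
> (ii) If $1\le j\le k$ and $T$ has exponent $\theta\in[2j,2j+1]$, then $\mathbb Q^*_T$ uses channel $j$ with probability tending to one.
>
> (iii) For such $T$ and small $\epsilon$, consider any control that reaches $B$ before $A$ and by time $T$. If it uses channel $0$ with probability at least $1/2$, its Doob action is at least $R\,S^*_T(x)$.

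The construction is in Appendix B. Anonymous (2026) states the hypothesis for committor initialization in two forms, a single dominant channel and a spectral gap of order one. Our example has deep traps, so it does not address the spectral form. It shows that dominance of one channel is insufficient, even when the instanton and the committor agree on that channel and $T$ is exponentially large.

## 5 Conclusion

Under Assumption 3.1, a transit time $e^{\theta/\epsilon}$ affects the optimal Doob action by flooding the stationary landscape to depth $\theta$. The quasipotential and the committor are the two ends of this family, and the channels they select need not be optimal in between. Our results concern exponents, elliptic noise and a compact state space. Prefactors and second-order Langevin dynamics are not covered. Formula (5) suggests a minimum-action method that respects a prescribed long transit time, although for irreversible systems it requires knowledge of $U$.

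## A Theoretical Supplements

We write $N_r(y)$ for the closed ball of radius $r$, $\mu=\rho\,dx$, and $|\xi|_a^2=\langle\xi,a\xi\rangle$. Constants $C$ do not depend on $\epsilon$, and $o(1)$ refers to $\epsilon\to0$ with the other parameters fixed.

### A.1 Standard estimates

**(F1) Large deviations on a fixed time interval** (Dembo & Zeitouni, 1998, Theorem 5.6.12 and Corollary 5.6.15). The action $S$ has compact sublevel sets. If $x_\epsilon\to\phi_0$ and $r>0$, then $\mathbb P_{x_\epsilon}(\|X-\phi\|_\infty<r)\ge e^{-(S(\phi)+o(1))/\epsilon}$. For a closed set $\Gamma$ of paths, $\limsup\epsilon\log\sup_x\mathbb P_x(\Gamma)\le-\inf_\Gamma S$.

**(F2) Regularity at scale $\epsilon$.** Rescaling space and time by $\epsilon$ turns $\mathcal L$ into a uniformly elliptic operator with uniformly smooth coefficients. The following estimates therefore have constants independent of $\epsilon$.

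- Positive solutions of $(\kappa-\mathcal L)u=0$ near $N_{4\epsilon}(x)$, with $\epsilon\kappa\le1$, satisfy $\max_{N_\epsilon(x)}u\le C\min_{N_\epsilon(x)}u$ (Gilbarg & Trudinger, 2001, Theorem 8.20). The same holds for $\rho$, and interior gradient estimates then give $\epsilon|\nabla\rho|\le C\rho$.
- Continuous weak solutions $z\ge0$ of $-\mathcal Lz\le1$ satisfy (ibid., Theorem 8.17)
$$z(x)\le C\big(\epsilon^{-d/2}\|z\|_{L^2(N_{2\epsilon}(x))}+\epsilon\big). \tag{11}$$
- The transition density at time $\epsilon$ is at most $C\epsilon^{-d}$, and the parabolic Harnack inequality holds at scale $\epsilon$ (Aronson, 1968). Applying the latter $\lceil r/\epsilon\rceil$ times gives, for $t\ge1$, $\epsilon\le r$ and $|z-z'|\le2r$,
$$\mathbb P_z(X_t\in E)\le e^{Cr/\epsilon}\,\mathbb P_{z'}(X_{t+r}\in E). \tag{12}$$

**(F3) Short times.** For each $c>0$, $\sup_x\mathbb P_x(\sup_{t\le\epsilon}|X_t-x|\ge c)\to0$.

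We record three consequences. First, the stationary current $J=b\rho-\epsilon\,\mathrm{div}(a\rho)$ satisfies

$$\rho\,\mathcal Lu=\epsilon\,\mathrm{div}(\rho a\nabla u)+\langle J,\nabla u\rangle,\qquad \mathrm{div}J=0,\qquad |J|\le C\rho. \tag{13}$$

Second, for a path $\phi$ on $[0,t]$, stationarity gives $\mu(N_r(\phi_t))\ge\int_{N_\epsilon(\phi_0)}\mathbb P_x(X_t\in N_r(\phi_t))\,\mu(dx)$. Using (F1) and letting $r\to0$ yields

$$U(\phi_t)\le U(\phi_0)+S(\phi). \tag{14}$$

In particular, $U$ is nonincreasing along orbits, so *every lake contains the forward orbit of each of its points*.

Third, suppose that $X_0$ has a sub-probability density at most $\gamma\rho$. Then so does $X_t$ for every $t$. By (F3), the first visit to $\{U\ge\lambda\}$ is followed, with probability at least $1/2$, by a stay of length $\epsilon$ in $\{U\ge\lambda-\delta\}$. The expected time in that set up to $T+\epsilon$ is at most $\gamma(T+\epsilon)\mu(U\ge\lambda-\delta)$. Since $\delta$ is arbitrary, for $T\ge1$,

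$$\mathbb P\big(X\text{ visits }\{U\ge\lambda\}\text{ by time }T\big)\le\gamma\,T\,e^{-(\lambda-o(1))/\epsilon}. \tag{15}$$

### A.2 Proof of Lemma 3.1 (Lakes are free)

The function $u=e^{-w^\epsilon/\epsilon}$ solves $(\kappa-\mathcal L)u=0$ in $D\setminus B$ and is smooth up to $\partial B$. It satisfies $0<u\le1$ on $D$, and $u=1$ on $B$.

**Compactness.** Let $\phi:[0,t]\to D$ be an $H^1$ path, and let $r$ be smaller than its distance to $A$. The Markov property at $t\wedge\tau_B$ gives

$$u(x)\ge e^{-\kappa t}\;\mathbb P_x(\|X-\phi\|_\infty<r)\,\min_{N_r(\phi_t)}u. \tag{16}$$

Take a unit-speed path ending in the interior of $B$. By (F1) and $\epsilon\kappa\to0$, whenever $x_\epsilon\to x\in D$ we have $\limsup w^\epsilon(x_\epsilon)\le C\,\mathrm{dist}(x,B)$, with distance measured inside $D$. Thus $w^\epsilon$ is locally bounded and is small near $B$.

Locally in $D\setminus B$, Harnack's inequality gives $|w^\epsilon(x)-w^\epsilon(y)|\le C(|x-y|+\epsilon)$. The Arzelà–Ascoli argument now yields a subsequence converging locally uniformly on $D$. Let $w$ be such a limit.

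**The FW inequality.** By (16) and (F1), $w(\phi_0)\le S(\phi)+w(\phi_t)$ for paths in $D$. Hence $w$ is Lipschitz and extends to $\bar D$. The inequality extends to paths in $\bar D$, because the flow of an inward vector field pushes such a path into $D$ with an arbitrarily small change in $H^1$.

**Constancy on lakes.** Let $\Lambda$ be a $\theta$-lake of level $\lambda$, and let $\delta>0$. Choose $\zeta\in C_c^\infty(\Lambda)$ with $0\le\zeta\le1$ and $\zeta=1$ on the compact set $\Lambda\cap\{U\le\lambda-\delta\}$.

Multiply the equation for $u$ by $\rho\psi$, where $\psi=\zeta^2/u$, and integrate over $D\setminus B$ using (13). The boundary term on $\partial B$ has a sign, because $u$ attains its maximum there. We obtain

$$\int_D\Big[\big(\epsilon\langle\nabla u,a\nabla\psi\rangle+\kappa u\psi\big)\rho-\langle J,\nabla u\rangle\psi\Big]\ge0 .$$

Substitute $\nabla u/u=-\nabla w^\epsilon/\epsilon$, and integrate the current term by parts using $\mathrm{div}J=0$. This gives

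$$\int\zeta^2|\nabla w^\epsilon|_a^2\rho\le\epsilon\kappa\int\zeta^2\rho-2\epsilon\int\zeta\langle\nabla w^\epsilon,a\nabla\zeta\rangle\rho-2\int w^\epsilon\zeta\langle J,\nabla\zeta\rangle .$$

Young's inequality, the bound $|J|\le C\rho$, and the local boundedness of $w^\epsilon$ imply

$$\int\zeta^2|\nabla w^\epsilon|^2\rho\le C\kappa\,\mu(\Lambda)+C\mu(U\ge\lambda-\delta)\le e^{-(\lambda-\delta-o(1))/\epsilon}. \tag{17}$$

The last step uses $\theta+\inf_\Lambda U\ge\lambda$.

On $\Lambda\cap\{U<\lambda-2\delta\}$ we have $\zeta=1$ and $\rho\ge e^{-(\lambda-2\delta+o(1))/\epsilon}$. So $\nabla w^\epsilon\to0$ in $L^2$ on this set. Since $\delta$ is arbitrary and $\Lambda$ is connected, $w$ is constant on $\Lambda$.

**Conclusion.** Along any $H^1$ path in $\bar D$, the function $w(\phi_t)$ is absolutely continuous, with $-\frac{d}{dt}w(\phi_t)\le\ell(\phi_t,\dot\phi_t)$ almost everywhere. Its derivative vanishes whenever $\phi_t$ lies in a lake. Integrating, and using $w=0$ on $B$, gives $w\le V_\theta(\cdot,B)$. ∎

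### A.3 Proof of Lemma 3.2 (Occupation time)

Put $\eta=\delta/3$ and $\lambda=U(y)+\Delta_\theta(y)+\eta$. The component $\Lambda$ of $\{U<\lambda\}$ containing $y$ is not a $\theta$-lake of level $\lambda$. It therefore contains an open ball $O_1$ such that either $O_1\subset A$, or $\theta<\infty$ and $U<\lambda-\theta$ on $O_1$.

Let $O_0\subset\Lambda$ be an open ball around $y$ on which $U>U(y)-\eta$. Let $O\subset\Lambda$ be a connected finite union of open balls containing $O_0\cup O_1$. Choose $\chi\in C_c^\infty(O_0)$ with $0\le\chi\le1$ and $\chi=1$ on a neighborhood $N$ of $y$, and set

$$z(x)=\mathbb E_x\int_0^{\tau_A}e^{-\kappa t}\chi(X_t)\,dt .$$

This is finite, since $A\ne\emptyset$ or $\kappa>0$. It solves $(\kappa-\mathcal L)z=\chi$ in $D$ and vanishes on $A$. When we test this equation against $z\rho$, the current term drops out, leaving

$$\int\big(\epsilon|\nabla z|_a^2+\kappa z^2\big)\rho=\int\chi z\rho\le e^{-(U(y)-\eta-o(1))/\epsilon}\,\|z\|_{L^2(O)} .$$

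On the fixed set $O$, the unweighted Poincaré inequality reads

$$\|z\|_{L^2(O)}^2\le C\big(\|\nabla z\|^2_{L^2(O)}+\|z\|^2_{L^2(O_1)}\big).$$

We have $\epsilon\rho\ge e^{-(\lambda+o(1))/\epsilon}$ on $O$. On $O_1$, either $z=0$ or $\kappa\rho\ge e^{-(\lambda+o(1))/\epsilon}$. Combining the two displays gives

$$\|z\|_{L^2(O)}\le e^{(\Delta_\theta(y)+2\eta+o(1))/\epsilon}.$$

Since $z\ge0$ vanishes on $A$, it satisfies $-\mathcal Lz\le1$ weakly on all of $\Omega$. By the strong Markov property, its maximum is attained on $\mathrm{supp}\,\chi$. Applying (11) at that point proves the lemma. ∎

### A.4 Proof of Lemma 3.3 (Sard property)

The function $f$ is Lipschitz. Compactness of $Z_f$ follows from compactness of $\bar D$ and continuity of the flow.

If $c\in Z_f$, then $\{f=c\}$ contains an $\omega$-limit set. Since $f$ is constant on each $K_i$, Assumption 3.1(b) reduces the claim to showing that $f(\bar D\cap\{b=0\})$ is null.

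Traverse a smooth curve $\gamma\subset\bar D$, in either direction, at speed $|b|+\eta$. The action is at most $C\int_\gamma(|b|+\eta)\,ds$. Letting $\eta\to0$ gives

$$|f(\gamma_0)-f(\gamma_1)|\le C\int_\gamma|b|\,ds. \tag{18}$$

We show by induction on $n$ that $f(Y\cap\{b=0\})$ is null for every smooth $n$-dimensional submanifold $Y\subset\bar D$. For $n=0$, the set $Y$ is countable. For $n\ge1$, it suffices to work in one of countably many compact coordinate cubes of $Y$.

First consider the zeros of $b$ at which all coordinate derivatives of $b|_Y$ of order at most $n$ vanish. Divide the cube into $m^n$ equal subcubes. On a subcube containing such a zero, Taylor's theorem gives $|b|\le Cm^{-n-1}$, so by (18) the oscillation of $f$ is at most $Cm^{-n-2}$. The image of these zeros thus has measure at most $Cm^{-2}$, which tends to zero.

Every other zero lies in a set $\{g=0,\ \nabla g\ne0\}$, where $g$ is a component of $b|_Y$ or one of its derivatives. These sets are submanifolds of dimension $n-1$, and the induction hypothesis applies to them.

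Taking $Y=D$ and $Y=\partial A$ completes the proof. ∎

### A.5 Proof of Lemma 3.4 (Dry land is paid in full)

Let $f=V_\theta(\cdot,G)$. This function satisfies the hypothesis of Lemma 3.3 and is constant on each lake. Fix an interval $[\alpha,\beta]$ disjoint from $Z_f$, and let $\tau_\alpha$ be the hitting time of $\{f\le\alpha\}$. We first prove that

$$\sup_{x:\,f(x)\ge\beta}\mathbb E_x[e^{-\kappa\tau_\alpha};\tau_\alpha<\tau_A]\le e^{-(\beta-\alpha-o(1))/\epsilon}. \tag{19}$$

**The slab is dry.** Put $\Sigma=\{x\in\bar D:\alpha\le f(x)\le\beta\}$. Suppose that $\Sigma$ contained a forward orbit. Then $f$ would be nondecreasing along it, and hence constant on its $\omega$-limit set. That constant would belong to $Z_f$, a contradiction.

Every lake contains a forward orbit and lies in a level set of $f$, so $\Sigma$ meets no lake. By Lemma 3.2 and compactness, the discounted occupation time of $\Sigma$ before $\tau_A$ is at most $e^{o(1)/\epsilon}$, uniformly in the starting point.

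**One attempt.** By compactness, there is a time $t_1$ such that no orbit stays in $\Sigma$ on $[0,t_1]$. By (F1), paths that do stay there have action bounded away from zero. Concatenating such intervals, we find $t_0$ such that every path staying in $\Sigma$ on $[0,t_0]$ has action at least $\beta-\alpha$.

Fix $0<\delta<(\beta-\alpha)/2$. Let $\Gamma$ be the set of paths on $[0,t_0]$ that start on $\{f=\beta-\delta\}$ and remain in $\Sigma$ either until time $t_0$ or until they reach $\{f=\alpha\}$. This set is closed, and $S\ge\beta-\alpha-\delta$ on it. Hence

$$\sup_x\mathbb P_x(\Gamma)\le e^{-(\beta-\alpha-\delta-o(1))/\epsilon}.$$

**The number of attempts.** Let $s_1$ be the first visit to $\{f=\beta-\delta\}$. Given $s_n$, wait until the process visits $\{f=\beta\}$, and let $s_{n+1}$ be its next visit to $\{f=\beta-\delta\}$. Put $p_n=\mathbb E_x[e^{-\kappa s_n};s_n<\tau_A]$.

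Choose $c>0$ such that $f$ changes by less than $\delta$ over distances less than $c$. By (F3), the process moves a distance $c$ during $[s_n,s_n+\epsilon]$ with conditional probability at most $1/2$. If it does not, and $s_{n+1}<\tau_A$, then $s_{n+1}>s_n+\epsilon$ and the process stays in $\Sigma$ on that interval. Therefore

$$p_{n+1}\le\frac{p_n}{2}+\frac{e^{\epsilon\kappa}}{\epsilon}\,\mathbb E_x\int_{s_n\wedge\tau_A}^{s_{n+1}\wedge\tau_A}e^{-\kappa t}\mathbf 1_\Sigma(X_t)\,dt .$$

Summing over finitely many $n$ and passing to the limit gives $\sum_np_n\le e^{o(1)/\epsilon}$.

On $\{\tau_\alpha<\tau_A\}$, the path following the last $s_n$ before $\tau_\alpha$ belongs to $\Gamma$. By a union bound over $n$ and the strong Markov property, the expectation in (19) is at most $\sum_np_n\cdot\sup_x\mathbb P_x(\Gamma)$. Letting $\delta\to0$ proves (19).

**Successive crossings.** We may assume that $f(x)>0$. Given $\eta>0$, Lemma 3.3 provides finitely many disjoint closed intervals in $(0,f(x))\setminus Z_f$ of total length at least $f(x)-\eta$. Since $f=0$ on $G$, the process $f(X_t)$ must cross all of them, in decreasing order, before $\tau_G$. The strong Markov property and (19) give

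$$\mathbb E_x[e^{-\kappa\tau_G};\tau_G<\tau_A]\le e^{-(f(x)-\eta-o(1))/\epsilon}.$$

Letting $\eta\to0$ completes the proof. ∎

### A.6 Proof of Theorem 3.1 (Optimal Doob action)

Write $u_\kappa(x)=\mathbb E_x[e^{-\kappa\tau_B};\tau_B<\tau_A]$. Lemmas 3.1 and 3.4 show that $-\epsilon\log u_\kappa\to V_\theta(\cdot,B)$ locally uniformly, for every $\kappa$ satisfying (6).

Fix $C_0>\max_{\bar D}V(\cdot,B)$. Both $\kappa=1/T$ and $\kappa'=C_0/(\epsilon T)$ satisfy (6), where $1/\infty=0$. Moreover,

$$u_{\kappa'}-e^{-C_0/\epsilon}\le h_T\le e\,u_\kappa .$$

The two sides have the same exponent $V_\theta(\cdot,B)$, which proves (7). ∎

### A.7 Proof of Theorem 3.2 (Terminal constraint)

**1. Stable points retain the process.** Let $m$ be $\theta$-stable and let $r>0$. We claim that, for some $r'\in(0,r)$ and all small $\epsilon$,

$$\mathbb P_z(X_t\in N_r(m))\ge\tfrac12\qquad\text{for }z\in N_{r'}(m),\ 0\le t\le3T. \tag{20}$$

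Let $\Lambda$ be the component in the definition of stability, with $\Lambda=\Omega$ for the unique global minimizer. Choose $\eta>0$ such that $U\ge U(m)+2\eta$ on $\Lambda\setminus N_r(m)$. If $\Lambda\ne\Omega$, require also that $\eta<\theta'-\theta$. Choose $r'$ so that $N_{2r'}(m)\subset\Lambda\cap N_r(m)$ and $U<U(m)+\eta/2$ on $N_{2r'}(m)$.

By (F3), the process stays in $N_{2r'}(m)$ until time $\epsilon$ with probability $1-o(1)$. Restricted to this event, $X_\epsilon$ has density at most $e^{(U(m)+\eta)/\epsilon}\rho$, by (F2). This bound persists at later times, so the mass in $\Lambda\setminus N_r(m)$ is always at most $e^{-(\eta-o(1))/\epsilon}$. If $\Lambda\neq\Omega$, then (15) bounds the mass that leaves $\Lambda$ by time $3T$ by $e^{(\theta+\eta-\theta'+o(1))/\epsilon}$. Both bounds tend to zero, which proves (20).

**2. Proof of (i).** Write $B=N_r(m)$. By (20),

$$\tfrac12\,\mathbb P_x(\tau_{N_{r'}(m)}\le T)\le\mathbb P_x(X_T\in B)\le\mathbb P_x(\tau_B\le T).$$

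Every orbit from $B$ reaches $N_{r'}(m)$ at zero cost, so $V_\theta(x,N_{r'}(m))=V_\theta(x,B)$. Theorem 3.1 now gives (i).

For (ii), fix $y$ and put $E=N_r(y)$. We write $p\asymp q$ if $\lim_{r\to0}\limsup_{\epsilon\to0}|\epsilon\log(p/q)|=0$.

**3. Occupation of $E$.** Let $\mathcal O(z,T)=\mathbb E_z\int_0^T\mathbf 1_E(X_t)\,dt$. We claim that, uniformly in $z$ and for every $T$ of exponent $\theta$,

$$\mathcal O(z,T)\asymp e^{(\Delta_\theta(y)-V_\theta(z,y))/\epsilon}. \tag{21}$$

The upper bound follows by stopping at $\tau_E$ and applying Theorem 3.1 and Lemma 3.2 with $\kappa=1/T$. If $y$ is dry, the lower bound follows by reaching $N_{r/2}(y)$ before time $T/2$ and using (F3).

Otherwise, let $\Lambda$ be a lake of level $\lambda$ containing $y$, and take $r$ small enough that $E\subset\Lambda$. By stationarity and the strong Markov property,

$$T\mu(E)\le\mathbb P_\mu(\tau_E\le T)\,\sup_E\mathcal O(\cdot,T).$$

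A path that visits $E$ either starts in $\Lambda$ or visits $\{U\ge\lambda\}$. By the definition of a lake and (15), $\mathbb P_\mu(\tau_E\le T)\le Te^{-(\lambda-o(1))/\epsilon}$. Hence $\sup_E\mathcal O(\cdot,T)\ge e^{(\lambda-U(y)-o(1))/\epsilon}$, which is exponentially large. By (12),

$$\inf_E\mathcal O(\cdot,T+r)\ge e^{-Cr/\epsilon}\big(\sup_E\mathcal O(\cdot,T)-1\big).$$

Apply this with $T/3$ in place of $T$, after first reaching $E$ by time $T/3$. Taking the supremum over lakes proves (21).

**4. Starting near a stable point.** Let $m\in\mathcal M$ and $z\in N_{r'}(m)$, and put $P(t)=\mathbb P_z(X_t\in E)$. Using (20) at time $t'-t-r$, followed by (12), gives

$$P(t')\ge\tfrac12e^{-Cr/\epsilon}P(t)\qquad\text{for }t\ge1,\ t+r\le t'\le3T .$$

Fix $t\in[T/2,T]$. Average this inequality over later times in $[2T,3T]$, and over earlier times in $[1,1+T/4]$. Using (20) at time $1$ in the second case, we obtain

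$$e^{-Cr/\epsilon}\inf_{N_r(m)}\mathcal O(\cdot,T/4)\le T\,P(t)\le2e^{Cr/\epsilon}\,\mathcal O(z,3T).$$

By (21), uniformly in such $z$ and $t$,

$$\mathbb P_z(X_t\in E)\asymp e^{-(\theta-\Delta_\theta(y)+V_\theta(m,y))/\epsilon}. \tag{22}$$

**5. Reaching a stable point.** By uniform continuity of $U$, each $m\in\mathcal M$ is the unique minimizer of $U$ on a ball whose radius does not depend on $m$. Thus $\mathcal M$ is finite, and we can use one $r'$ for all of its points.

If $z\notin\mathcal M$, the hypothesis gives a path from $z$ to a point $z'$ with $U(z')<U(z)$, along which $U\le\lambda_0<U(z)+\theta_-$. Any $\theta_-$-lake containing $z$ has level at most $\max(\lambda_0,U(z')+\theta_-)$. Hence $\Delta_{\theta_-}(z)<\theta_-$.

Apply Lemma 3.2 with $\kappa=e^{-\theta_-/\epsilon}$. By compactness, the discounted time spent outside $\bigcup_mN_{r'}(m)$ is $o(1/\kappa)$. From every starting point, the process therefore hits this union within time $1/\kappa$ with probability at least $1/2$. The probability of avoiding it until time $T/2$ is at most $2^{-\lfloor\kappa T/2\rfloor}$, which is superexponentially small.

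Decomposing at the hitting times of the balls $N_{r'}(m)$, and using Theorem 3.1 and (22), we obtain $\mathbb P_x(X_T\in E)\asymp e^{-I(y)/\epsilon}$. On a compact space, these local limits imply the large deviation principle (Dembo & Zeitouni, 1998, Theorem 4.1.11). ∎

### A.8 Proof of Corollary 3.1

If $\epsilon\log T\to0$, apply Theorem 3.1 with $V_0=V$. Otherwise, pass to a subsequence with exponent $\theta>0$. For small $\delta\in(0,\theta)$, the component of $\{U<U(x)+\delta\}$ containing $x$ is a $\theta$-lake disjoint from $B$. By (14), every path from $x$ to $B$ accumulates action at least $\delta$ before first leaving this lake. Thus $V_\theta(x,B)\le V(x,B)-\delta$. For the terminal constraint, use Theorem 3.2(i) in place of Theorem 3.1. ∎

## B Construction of the multichannel potential

This appendix proves Theorem 4.1.

**Parameters.** Choose an integer $n>2k+20R(k+2)$. In (10), take

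$$(H_0,n_0,g_0)=(10,\,1,\,n),\qquad (H_j,n_j,g_j)=\big(10(k+2-j),\,n,\,2j\big)\quad(1\le j\le k).$$

At $\theta=0$ and $\theta=\infty$, every $c_j$ with $j\ge1$ is at least $c_0+10$. For $\theta\in[2j,2j+1]$ we have

- $c_j=H_j\le10(k+1)$;
- $c_i=H_i\ge H_j+10$ for $1\le i<j$;
- $c_i\ge n$ for $i>j$, and $c_0\ge n-2k$.

In each case, the smallest cost is at least $10$ below all the others.

**Potential.** Choose $L>2$ and smooth profiles $u_0,\dots,u_k$ on $[0,L]$ as follows. Each $u_j$ equals $r^2$ on $[0,2]$ and increases to a first maximum $1+H_j$. It then repeats $n_j$ times a descent by $g_j+1$ followed by an ascent by $g_j$, and finally descends until $r=L$.

Let $H_*$ be a large constant. Extend each profile smoothly so that $u_j(L+1)=H_*$, keeping a lower bound independent of $H_*$.

Take disjoint closed angular intervals $I_j$ with centers $\omega_j$, and a smooth partition of unity $(\chi_j)$ on the circle with $\chi_j=1$ on $I_j$. Let $F\ge0$ be smooth, with $F(\omega_j)=0$ and $F=1$ outside the interiors of the $I_j$. Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $[0,1]$ and $\psi=1$ on $[2,\infty)$. In polar coordinates, set

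$$U(r,\omega)=\sum_j\chi_j(\omega)u_j(r)+H_*\,\psi(r)F(\omega),\qquad r\le L+1, \tag{23}$$

and extend $U$ smoothly to a large torus. Take $b=-\nabla U$ and $a=I$. The additive normalization of $U$ does not affect lakes. Put

$$A=\{r\le\tfrac12\},\qquad B=\Omega\setminus\{r<L\},\qquad x=(1,\omega_0),\qquad G_j=\{L\}\times I_j .$$

We claim that, if $H_*$ is large enough, then for all $j$ and all $\theta\in[0,\infty]$,

$$c_j(\theta)\le V_\theta(x,G_j)\le c_j(\theta)+\pi . \tag{24}$$

**The walls are expensive.** Let $\mathcal W$ consist of the circle $r=L+1$ and the points with $2\le r\le L+1$ whose angle lies outside the interiors of the $I_j$. On $\mathcal W$ we have $U\ge H_*-C$, with $C$ independent of $H_*$.

Consider a path from $x$. Whenever $U(\phi_t)$ equals its running maximum, $\phi_t$ is dry. Indeed, a lake containing it would contain the past of the path, and also the descending radial segment from $x$ to $A$. Moreover,

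$$\ell=\tfrac14|\dot\phi+\nabla U|^2\ge\langle\dot\phi,\nabla U\rangle .$$

The flooded cost of the path is therefore at least $\max_tU(\phi_t)-1$. Fix $H_*$ so large that the walls lie above all the ridges of the profiles on $[0,L]$, and that $V_\theta(x,\mathcal W)\ge\max_jc_j(0)+10$ for every $\theta$.

**Lower bound in (24).** Let $E_j\subset[1,L]$ consist of the first ascent of $u_j$, together with the parts of later ascents lying at least $\theta$ above the preceding minimum. The function

$$\Phi_j(r)=\int_1^ru_j'(s)\,\mathbf 1_{E_j}(s)\,ds$$

satisfies $\Phi_j(1)=0$ and $\Phi_j(L)=c_j(\theta)$.

Suppose that $r\in E_j$, and that $r\le2$ or $\omega\in I_j$. Then $(r,\omega)$ is dry, because moving radially inward decreases $U$ until the path reaches $A$ or has descended by $\theta$. At such a point $\partial_rU\ge u_j'\ge0$, so

$$\ell\ge\tfrac14(\dot r+\partial_rU)^2\ge u_j'(r)\,(\dot r)_+ .$$

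Within the disc $r\le2$ and within sector $j$, the flooded cost thus dominates the increase of $\Phi_j$.

A path from $x$ to $G_j$ that avoids $\mathcal W$ lies in the disc until its first visit to $r=2$, and in sector $j$ after its last visit to $r=2$. These two portions together cost at least $\Phi_j(L)$. Paths that touch $\mathcal W$ cost more.

**Upper bound in (24).** Traverse a curve $\gamma$, with unit tangent $\gamma'$, at speed $|\nabla U|+\eta$, and let $\eta\to0$. The action per unit length tends to $\frac12(|\nabla U|+\langle\nabla U,\gamma'\rangle)$.

Moving along the unit circle from $x$ to $(1,\omega_j)$ therefore costs at most $\pi$. Along the ray $\omega=\omega_j$ the gradient is radial, so descents are free and each ascent costs its height.

For $\theta>0$, consider a trap on this ray with bottom level $\lambda_0$. Its component of $\{U<\lambda_0+\min(\theta,g_j)\}$ is enclosed by the two adjacent ridges and the walls, and $U\ge\lambda_0$ on it. This component is a $\theta$-lake, so the trap costs at most $(g_j-\theta)_+$. Adding the first barrier proves (24).

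**Conclusion.** The circle $\partial B$ is covered by $\mathcal W$ and the arcs $G_j$. The first assertion of (i) now follows from (24) at $\theta=0$.

Next, let $j$ minimize $c_j(\theta)$, where $\theta=\infty$ or $\theta$ is as in (ii). Theorem 3.1 gives $h_T(x)\ge e^{-(c_j+\pi+o(1))/\epsilon}$. By Lemma 3.4 with $\kappa=1/T$, the probability of reaching $\mathcal W\cup\bigcup_{i\ne j}G_i$ before $A$ and by time $T$ is at most $e^{-(c_j+10-o(1))/\epsilon}$. The ratio of the second quantity to the first tends to zero. This proves (ii) and, with $T=\infty$, the rest of (i).

For (iii), let $\mathcal E_0$ be the event of reaching $B$ through channel $0$, before $A$ and by time $T$. If $\mathbb Q^v(\mathcal E_0)\ge1/2$, the data-processing inequality and Lemma 3.4 give

$$D_{\rm KL}(\mathbb Q^v\|\mathbb P_x)\ge-\tfrac12\log\mathbb P_x(\mathcal E_0)-\log2\ge\frac{n-2k-o(1)}{2\epsilon}.$$

On the other hand, $\epsilon S_T^*(x)\le10(k+2)$ for small $\epsilon$. Since $n-2k>20R(k+2)$, this proves (iii). ∎
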